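# The Price of Rank in Pure Exploration of Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

### 1.1 Problems

A play of arm $e\in[n]$ returns an independent sample from $N(w(e),1)$, where $w$ is unknown. Given $\mathcal M\subseteq 2^{[n]}$, we must find the member $M_*$ that maximizes $w(M)=\sum_{e\in M}w(e)$. We assume that it is unique, and put
$$\Delta_e=w(M_*)-\max_{M\in\mathcal M:\,e\in M\triangle M_*}w(M),\qquad \Delta=\min_e\Delta_e,\qquad \mathbf H=\sum_e\Delta_e^{-2}.$$

Chen [1] gives the sample bound $O(K^2\mathbf H\log(n\mathbf H/\delta))$ when $\mathcal M$ has a *diff-set class* of rank $K$. Chen, Lin, King, Lyu and Chen [2] obtain the same bound under a weaker hypothesis, an *exchange class* of width $K$.

We show that the two hypotheses lead to different optimal rates. Suppose that all gaps are at least $\gamma$, that $\delta$ is a small constant, and that $n$ is large in terms of $K$. The worst-case number of samples is then
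$$\Theta(Kn\gamma^{-2}\log n)\ \text{ for rank }K,\qquad \Theta(K^2n\gamma^{-2}\log n)\ \text{ for width }K.$$
So on instances with equal gaps, the bound of [1] can be improved by a factor of order $K$ and no more, while its generalization in [2] is tight.

Logarithms are natural, $\operatorname{Ent}$ denotes Shannon entropy, and all implied constants are absolute.

### 1.2 Diff-sets

We identify sets with their indicator vectors. A *diff-set* is a vector $v\in\{-1,0,1\}^n$, with positive part $v^+$, negative part $v^-$ and size $|v|=|v^+|+|v^-|$. It is *valid at* $M$ if $M+v\in\{0,1\}^n$. An *exchange* is a difference of two members of $\mathcal M$, possibly zero.

**Definition 1** (Rank [1]). *$\mathcal M$ has rank at most $K$ if there is a family $\mathcal B$ of nonzero diff-sets of size at most $K$ with two properties.*

1. *(Closure.) If $b\in\mathcal B$ is valid at $M\in\mathcal M$, then $M+b\in\mathcal M$.*
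2. *(Decomposition.) Each nonzero exchange is a sum of elements of $\mathcal B$ with disjoint supports.*

**Definition 2** (Width [2]). *$\mathcal M$ has width at most $K$ if, for all $M,M'\in\mathcal M$ and $e\in M\setminus M'$, some restriction $b$ of $M'-M$ to at most $K$ arms, including $e$, satisfies $M+b\in\mathcal M$ and $M'-b\in\mathcal M$.*

**Example 1.** *The $m$-subsets of $[n]$ have rank at most 2. The perfect matchings of a graph with no cycle longer than $K$ have rank at most $K$. So do the sets whose size is divisible by $K$, for $K\ge2$.*

**Lemma 1.** *$\mathcal M$ has rank at most $K$ if and only if the following hold.*

- **(E1)** *If an exchange $v$ is valid at $M\in\mathcal M$, then $M+v\in\mathcal M$.*
- **(E2)** *Each exchange is a sum of nonzero exchanges of size at most $K$ with disjoint supports.*

*Proof.* Under Definition 1, the summands of a valid exchange can be applied one at a time, in any order. This gives (E1) and shows that each summand is an exchange. Conversely, let $\mathcal B$ consist of the nonzero exchanges of size at most $K$. $\square$

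In particular, rank at most $K$ implies width at most $K$. Two operations preserve (E1) and (E2).

- *Fixing* an arm keeps only the members that contain it, or only those that omit it, and then removes the arm.
- *Recentering at $M\in\mathcal M$* replaces each member $M'$ by $M'\triangle M$ and negates the rewards and estimates of the arms in $M$. The gaps do not change, and $M$ becomes $\emptyset$.

**Definition 3** (Piece). *When $\emptyset\in\mathcal M$, a piece is a nonempty member with at most $K$ arms.*

By Lemma 1, the members of such a class of rank at most $K$ are exactly the disjoint unions of pieces.

### 1.3 Weights and confidence bounds

The *error* of an estimate $u$ on a set $b$ is $\sum_{e\in b}|u(e)-w(e)|$. For a confidence parameter $\delta'$ and integers $1\le m\le N$, put
$$\tau(k,\xi,N,m)=\Big\lceil \frac{2k}{\xi^2}\Big(k+\log\frac{3N}m+\frac1m\log\frac1{\delta'}\Big)\Big\rceil .$$

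**Lemma 2.** *Take at most $N$ disjoint sets of at most $k$ arms, and play each arm at least $\tau(k,\xi,N,m)$ times. With probability at least $1-\delta'$, the empirical means have error above $\xi$ on fewer than $m$ of the sets.*

*Proof.* After $t$ plays per arm, a union bound over signs shows that one set fails with probability $q\le2^k\exp(-t\xi^2/2k)$. The sets fail independently, and $\binom Nmq^m\le(3Nq/m)^m\le\delta'$. $\square$

A further union bound over sets gives the following.

**Corollary 1.** *Let $\gamma\le1$ and $k=\min(K,n)$. After $O\big(K\gamma^{-2}(k\log(3n/k)+\log(1/\delta))\big)$ plays per arm, with probability at least $1-\delta$, every set of at most $K$ arms has error at most $\gamma/4$.*

## 2 Algorithm and Main Results

### 2.1 Algorithm

Let $\mathcal M$ have rank at most $K$, and let $0<\gamma\le1$. Lemma 6 supplies an integer $\kappa=(2K)^{O(K)}$ with $\kappa\ge7$. Set
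$$J=8K\kappa,\qquad f(K)=J^3,\qquad n_0=(2K^2)^J,\qquad \delta'=\frac{\delta}{2J+3},$$
$$\eta=\frac\gamma{20K},\qquad \epsilon=n^{-2/J},\qquad z_1=\lceil n^{1-1/(2K)}\rceil,\qquad z_2=\Big\lceil\frac n{JK^2}\Big\rceil .$$
To *inspect* arm $e$ is to obtain the mean $\hat w(e)$ of $\tau(1,\eta,n,1)$ separate plays. This value is reused if $e$ is inspected again. The target budget allows only $O(n/K)$ inspections.

**Find**$(\gamma,\delta)$. If $n<n_0$, sample as in Corollary 1 and return the empirically best member. Otherwise run the steps below, stopping with an arbitrary answer if they request more than $5n/K$ inspections.

1. Play each arm $\max\{\tau(1,\gamma,n,1),\tau(1,\eta,n,z_1)\}$ times to get $\bar w$. Let $M$ maximize $\bar w$, and set $d=Kz_1$.
2. If $d=0$, return $M$ in the original coordinates. Otherwise recenter at $M$ and set $m=\lceil\epsilon d\rceil$.
3. Play each arm $\max\{\tau(K,\gamma/4,d,m),\tau(1,\eta,n,z_2)\}$ fresh times to get $\tilde w$. Set $X=\emptyset$. As $X$ changes, let $u$ equal $\hat w$ on $X$ and $\tilde w$ elsewhere.
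4. While a candidate exists, inspect the arms of its listed pieces and add them to $X$.
5. Let $u'$ equal $\hat w$ on $X$ and $\bar w-\gamma$ elsewhere. Let $M$ maximize $u'$, set $d=2K^2(m-1)$, and go to step 2.

**Definition 4** (Candidate). *A candidate is a member $S$ with $|S|\le d$, together with a list of $m$ disjoint pieces inside $S$, none of them contained in $X$. Every nonzero exchange $v$ that is valid at $S$, has $|v^+|\le K$, and has $v^-$ inside one listed piece must satisfy*
$$\bar w(v)\le2K\gamma,\qquad\text{and}\qquad u(v)\le-\gamma/2\ \text{ if }v^+\subseteq X.\tag{1}$$

**Verify**$(M,\gamma,\delta)$. Recenter at $M$, and call a piece $b$ *suspect* if $u(b)>-\gamma/2$.

1. If $n<n_0$, take $u$ from Corollary 1 and accept exactly when no piece is suspect.
2. Otherwise perform step 3 of Find with $d=m=1$. Repeat $z_2$ times: accept if no piece is suspect, and otherwise inspect a suspect piece and add it to $X$. Reject if no repetition accepts.

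**Main**$(\delta)$. For $j=0,1,\dots$, set $\gamma=2^{-j}$ and do the following on the current class. Use confidence parameter $\delta/(6(j+1)^2)$ in each step.

1. Play each remaining arm $\tau(1,\gamma/\sqrt K,n,1)$ times to get $u$. Put $g_e(u)=\max_{M\ni e}u(M)-\max_{M\not\ni e}u(M)$, with $\max\emptyset=-\infty$. Fix each arm with $|g_e(u)|>\sqrt K\gamma$, including it exactly when $g_e(u)>0$. Stop if no arm remains.
2. Run Find to get $M$.
3. Run Verify on $M$, and stop if it accepts.

The output consists of the arms included by fixing, together with the accepted set if there is one.

### 2.2 Main results

Let $T_{\rm rank}$ be the infimum of the numbers $T$ with the following property. Every class of rank at most $K$ on $n$ arms has an algorithm that, whenever $\Delta\ge\gamma$, errs with probability at most $\delta$ and takes at most $T$ samples in expectation. Define $T_{\rm width}$ in the same way.

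**Theorem 1.** *For $1\le K\le n$, $0<\gamma\le1$ and $0<\delta\le1/16$,*
$$\Omega\Big(\frac{Kn}{\gamma^2}\Big(\log\frac n\delta+K\Big)\Big)\le T_{\rm rank}\le O\Big(\frac{Kn}{\gamma^2}\Big(\log\frac n\delta+f(K)\Big)\Big),$$
$$T_{\rm width}=\Theta\Big(\frac{Kn}{\gamma^2}\Big(K\log\frac{3n}K+\log\frac1\delta\Big)\Big).$$
*Here $f(K)=(2K)^{O(K)}$, so the bounds on $T_{\rm rank}$ match when $\log(n/\delta)\ge f(K)$.*

The improvement does not require knowing the gap.

**Theorem 2.** *Let $\mathcal M$ have rank at most $K$, and replace every gap larger than 1 by 1. With probability at least $1-\delta$, Main returns $M_*$ after*
$$O\bigg(\sum_e\min\Big\{\frac{K^2}{\Delta_e^2},\frac K{\Delta^2}\Big\}\Big(\log\frac n\delta+\log\log\frac4\Delta+f(K)\Big)\bigg)$$
*samples.*

These results concern samples only, and no efficient implementation is claimed. Because $f$ grows quickly, the gain at constant confidence applies to fixed or slowly growing $K$. We leave open whether $f$ can be polynomial, and whether $K/\Delta^2$ can be replaced by $K/\Delta_e^2$.

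### 2.3 Earlier work

Chen, Gupta, Li, Qiao and Wang [3] determine the coefficient of $\log(1/\delta)$ up to constants, at the cost of a further term involving $\log|\mathcal M|$. Their lower bound from designs gives $\Omega(K^2\mathbf H)$ when $K=\Theta(n)$. Thus a quadratic term was already known to be necessary. Our question is whether it must multiply $\log n$.

Cao and Krishnamurthy [4] and Katz-Samuels, Jain, Karnin and Jamieson [5] replace $\log|\mathcal M|$ by a local count of competitors and by a Gaussian width, respectively. Wang and Zhu [6] obtain a factor linear in the diameter of $\mathcal M$, again with a term involving $\log|\mathcal M|$. Counting competitors does not give Theorem 1, since a class of rank $K$ can have $n^{\Omega(K)}$ of them within distance $K$ (Section 5).

Several tools are borrowed. Lemma 4 is a variant of Füredi's homogeneous subfamily lemma [7]. Property (E1) is closure under the partial Maltsev operation of Lagerkvist and Wahlström [8]. Separating search from verification follows Karnin [9] and [3]. The lower bounds use the change of measure in [10] and the Gilbert–Varshamov argument. Lemma 5 is related in spirit to the tree-depth bounds for matrices with short Graver elements [11], which we do not use.

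## 3 Proof of Main Results

The difficulty is to show that step 4 of Find ends early. We prove that among many candidates, two must be able to trade parts of single listed pieces. Condition (1) will rule out such a trade.

### 3.1 Trading parts of pieces

In this subsection $\mathcal M$ has rank at most $K$ and contains $\emptyset$. Suppose that the arms are partitioned into $k\le K$ parts, called *positions*, and consider pieces with exactly one arm in each position. For $A\subseteq[k]$, let $b_A$ be the set of arms of $b$ in the positions $A$. Write $b\sim_Ab'$ if $b'_A-b_A$ is an exchange.

**Lemma 3.** *Each $\sim_A$ is an equivalence relation. For fixed $b,b'$, the sets $A$ with $b\sim_Ab'$ include $\emptyset$ and $[k]$. They are closed under disjoint unions and under differences of nested sets.*

*Proof.* Put $b[A]=b-b_A+b'_A$, a 0/1 vector. By (E1), $b\sim_Ab'$ holds exactly when $b[A]\in\mathcal M$. If also $b'\sim_Ab''$, applying $b''_A-b'_A$ at $b[A]$ proves transitivity. If $A,B$ are disjoint, applying $b'_B-b_B$ at $b[A]$ gives $b[A\cup B]$. If $B\subseteq A$, then $b[A]-b[B]=b'_{A\setminus B}-b_{A\setminus B}$. The other claims are immediate. $\square$

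A *feature* is a map $b\mapsto b_i$, or a map sending $b$ to its class under some $\sim_A$. Given a family $\mathcal G$ of such pieces and $Q\subseteq[k]$, a *$Q$-fiber* consists of the pieces of $\mathcal G$ with a given value of $b_Q$. We say that $Q$ *determines* a feature if the feature is constant on every $Q$-fiber.

**Definition 5** (Homogeneous family). *Put $s=2^{4K^2}$. The family $\mathcal G$ is homogeneous if, whenever $Q$ does not determine a feature, each value of that feature occurs on less than a $1/s$ fraction of every $Q$-fiber.*

**Lemma 4.** *Every $\mathcal G$ has a homogeneous subfamily of size at least $c_1|\mathcal G|$, where $c_1$ depends only on $K$ and $\log(1/c_1)=2^{O(K)}$.*

*Proof.* There are at most $N=2^{2K+1}$ pairs $(Q,\phi)$ with $\phi$ a feature. Call a pair *settled* if $Q$ determines $\phi$. A settled pair stays settled in subfamilies.

Repeat the following while possible. Choose a pair that is unsettled in $\mathcal G$, and a $Q$-fiber of the surviving family in which some value of $\phi$ has fraction at least $1/s$. Mark the pieces of that fiber having that value with $(Q,\phi)$, and delete the whole fiber.

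If at least half of $\mathcal G$ survives, the survivors are homogeneous. Otherwise one pair marks at least $|\mathcal G|/(2sN)$ pieces. It is settled on those pieces, and we restart with them. There are at most $N$ restarts, so $c_1=\frac12(2sN)^{-N}$ works. $\square$

Let $\operatorname{cl}(Q)$ be the set of positions whose arm $Q$ determines. Let $\mathsf{Sw}(Q)$ be the family of sets $A$ whose $\sim_A$-class $Q$ determines. This family grows with $Q$, contains all subsets of $\operatorname{cl}(Q)$, and has the closure properties of Lemma 3. Put $h(Q)=\operatorname{Ent}(b_Q)$ for $b$ uniform in $\mathcal G$.

**Lemma 5.** *Let $\mathcal G$ be nonempty and homogeneous, and let $\emptyset\ne P\subseteq[k]$. Suppose that $\lambda\ge\max(0,-h_0)$, that $h(\{i\})\ge h_0$ for all $i$, and that $h(\{i\})\le h_0+\lambda$ for $i\notin P$. Then there are $Q$ and a nonempty $A\subseteq P$ with $A\in\mathsf{Sw}(Q)$ and $h(Q)\le h_0+k\lambda$.*

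*Proof.* Call $(A,Q)$ *admissible* if
$$A\cap P\ne\emptyset,\qquad A\in\mathsf{Sw}(Q),\qquad h(Q)\le h_0+(k-|A|+1)\lambda .$$
The pair $([k],\emptyset)$ is admissible. Choose an admissible pair with $|A|$ smallest. It suffices to show $A\subseteq P$, so suppose that $y\in A\setminus P$.

Let $C$ be maximal subject to $y\in C\subseteq A\setminus P$ and $C\in\mathsf{Sw}(\{y\})$. Put $B=A\setminus C$, a nonempty proper subset of $A$. We have three facts.

**(a)** *No nonempty proper subset of $A$ belongs to $\mathsf{Sw}(Q)$.* Otherwise that subset or its complement in $A$ would give a smaller admissible pair.

**(b)** *$\operatorname{cl}(Q)\cap\operatorname{cl}(\{y\})=\emptyset$.* A common position $x$ would give
$$h(Q\cup\{y\})\le h(Q)+h(\{y\})-h(\{x\})\le h(Q)+\lambda .$$
Then $(A\setminus\{y\},Q\cup\{y\})$ would be admissible.

**(c)** *No nonempty $B'\subseteq B$ belongs to $\mathsf{Sw}(\{y\})$.* If such a $B'$ met $P$, the pair $(B',\{y\})$ would be admissible. If it missed $P$, it could be added to $C$.

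We use these facts to build an exchange that violates (E2).

**A path of pieces.** Put $Q_t=Q$ for even $t$ and $Q_t=\{y\}$ for odd $t$. Start with any $b^1\in\mathcal G$. For $t=2,\dots,2K$, let $W_t=b^1\cup\dots\cup b^{t-1}$, and choose $b^t$ in the $Q_t$-fiber of $b^{t-1}$ so that

1. $b^t_i\notin W_t$ for all $i\notin\operatorname{cl}(Q_t)$;
2. $W+b^t_{B'}\notin\mathcal M$ for all $W\subseteq W_t$ and all $B'\notin\mathsf{Sw}(Q_t)$.

Two pieces that violate condition 2 for the same $W$ and $B'$ are $\sim_{B'}$-equivalent. The two conditions therefore exclude at most $2K^2+2^{K+2K^2}<s$ values of undetermined features. By homogeneity, $b^t$ exists.

By (b) and condition 1, an arm lies in only one piece of the path or in two consecutive pieces. Hence pieces whose indices have equal parity are disjoint. By (a), $A$ misses $\operatorname{cl}(Q)$, so an arm at a position of $A$ can be shared only by a pair $b^{2i},b^{2i+1}$. By (c), arms at positions of $B$ are never shared.

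**A long exchange.** Start at the member $b^2+b^4+\dots+b^{2K}$. Apply the exchanges $b_A^{2i-1}-b_A^{2i}$ in the order $i=1,\dots,K$. Then apply $b_C^{2i}-b_C^{2i+1}$ for $i=1,\dots,K-1$. The preceding paragraph shows that each step is valid. By (E1), their sum
$$v=b^1_C+\sum_{t=1}^{2K}(-1)^{t+1}b^t_B-b_C^{2K}$$
is an exchange. Each arm of $v$ lies in exactly one piece of the path.

Decompose $v$ by (E2), and let $a$ be a summand. Let $t$ be the largest index such that $a$ meets $b^t$, and suppose that $t\ge2$. Let $B'$ be the set of positions where they meet.

Let $V$ be the union of the earlier pieces whose indices have parity opposite to $t$. Then $V\in\mathcal M$, and $(-1)^{t+1}a$ is valid at $V$. Applying it gives a member $W+b^t_{B'}$ with $W\subseteq W_t$. Condition 2 forces $B'\in\mathsf{Sw}(Q_t)$. By (a) and (c), this is possible only if $t=2K$ and $B'=A$.

Thus each summand either lies within $b^1$ or contains all of $b_A^{2K}$. At most one summand is of the second kind. It contains every arm of $v$ outside $b^1$, and there are at least $2K$ of these. This contradicts (E2). $\square$

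**Lemma 6.** *There is an integer $\kappa=(2K)^{O(K)}$, $\kappa\ge7$, with the following property. Give each arm one of $100K^2$ labels. Let $S_1,\dots,S_R$ be sets of size at most $d$, where $d\ge1$, and let $\mathcal F_r$ be a family of disjoint pieces inside $S_r$. Suppose that all these pieces are distinct, that they have distinct representative arms, and that for some $D\ge2$,*
$$\sum_r|\mathcal F_r|\ge Rd/D,\qquad R\ge D^\kappa .$$
*Then there are $r\ne r'$, pieces $b\in\mathcal F_r$ and $b'\in\mathcal F_{r'}$, and nonempty sets $U\subseteq b\setminus S_{r'}$ and $U'\subseteq b'\setminus S_r$, such that $U'-U$ is an exchange and $U,U'$ have the same multiset of labels.*

*Proof.* Put
$$c=\frac{c_1}{2K^2(200K^3)^K},\qquad D_0=D/c,\qquad D_{j+1}=D_j^{4K+2}.$$
Take $\kappa=\lceil(1+\log_2(1/c))((4K+2)^K+1)\rceil$, so that $D^\kappa\ge2DD_K$.

**Separating common and rare arms.** Let $X_j$ be the set of arms that lie in at least $R/D_j$ of the sets $S_r$. Then $|X_j|\le dD_j$. Discard the pieces whose representative is in $X_K$. These are at most half of all pieces. Each remaining piece misses one of the $K$ layers $X_{j+1}\setminus X_j$, $0\le j<K$. Keep the pieces with the most frequent such $j$, and then those with the most frequent size $k$.

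A random partition of the arms into $k$ positions puts one arm of a given piece in each position with probability at least $K^{-K}$. Fix a partition that does so for at least this fraction of the pieces, and keep those pieces. Next keep the most frequent pattern, where a pattern records each position's label and whether its arm is in $X_j$. Finally apply Lemma 4.

We obtain a homogeneous family $\mathcal G$ with $|\mathcal G|\ge Rd/D_0$. There is a nonempty set $P$ of positions whose arms lie outside $X_{j+1}$, and the arms at all other positions lie in $X_j$.

Put $h_0=\log(|\mathcal G|/R)$ and $\lambda=2\log D_j$. An arm lies in at most $R$ pieces, so $h(\{i\})\ge h_0$ for all $i$. Also $h_0+\lambda\ge\log(dD_j)\ge0$, and $h(\{i\})\le\log(dD_j)$ for $i\notin P$. Let $A$ and $Q$ be given by Lemma 5.

**Choosing two pieces.** Draw $b$ uniformly from $\mathcal G$, and $b'$ uniformly from the $Q$-fiber of $b$. Let $r,r'$ be the indices of their families. We claim that
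$$\operatorname{Ent}(r\mid b')=\operatorname{Ent}(r\mid b_Q)\ge\log R-K\lambda.\tag{2}$$
If $Q\ne\emptyset$, then $(r,b_Q)$ determines $b$, so the entropy equals $\log|\mathcal G|-h(Q)$. If $Q=\emptyset$, it is at least $\log(|\mathcal G|/d)\ge\log(R/D_0)$. This proves (2).

Let $p$ be the probability that $b'_A$ meets $S_r$. Given $b'$, this event confines $r$ to at most $KR/D_{j+1}$ values. Therefore
$$\operatorname{Ent}(r\mid b')\le\log2+\log R-p\log(D_{j+1}/K).$$
Together with (2) and $D_j^2>4K$, this gives
$$p\le\frac{\log2+2K\log D_j}{(4K+2)\log D_j-\log K}<\frac12 .$$
By symmetry, $b_A$ meets $S_{r'}$ with the same probability. Choose an outcome where neither event occurs, and take $U=b_A$ and $U'=b'_A$. Then $r\ne r'$, and $U'-U$ is an exchange because $A\in\mathsf{Sw}(Q)$. $\square$

### 3.2 Analysis of the algorithm

**Lemma 7.** *Find takes $O(Kn\gamma^{-2}(\log(n/\delta)+f(K)))$ samples. If $\Delta\ge\gamma$, it returns $M_*$ with probability at least $1-\delta$.*

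*Proof.* We use one observation throughout. Suppose that $\Delta\ge\gamma$, that $M$ maximizes an estimate $x$, and that $a$ is a summand of $M-M_*$ given by (E2). Both $M-a$ and $M_*+a$ are members, so
$$x(a)\ge0,\qquad w(a)\le-\gamma.\tag{3}$$
For $n<n_0$, the lemma follows from (3), Corollary 1 and $K\log(3n_0)=O(f(K))$. Assume that $n\ge n_0$. Then
$$2K^2\epsilon\le n^{-1/J}\le\tfrac12,\quad K\le z_1\le n/K,\quad z_2\ge JK,\quad n^{1/(4K)}\ge2^{\kappa+1}K^3J.\tag{4}$$

**Sample count.** A *round* is one pass through steps 2–5. Each round replaces $d$ by less than $n^{-1/J}d$, so there are at most $J$ rounds. The value of $m$ is at least halved between rounds, so $\sum1/m\le2$. Also $\sum\log(d/m)\le J\log(1/\epsilon)=2\log n$.

Substituting these bounds and (4) into $\tau$, steps 1 and 3 take a total of $O(K\gamma^{-2}(\log(n/\delta)+f(K)))$ plays per arm. The at most $5n/K$ inspections take $O(K^2\gamma^{-2}\log(n/\delta'))$ plays each.

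**Good events.** Regard $\hat w$ as drawn in advance for all arms. By Lemma 2, except with probability $3\delta'$, we have $\|\hat w-w\|_\infty\le\eta$ and $\|\bar w-w\|_\infty\le\gamma$, and fewer than $z_1$ arms have $\bar w$-error above $\eta$. By (3), every summand of $M-M_*$ after step 1 contains such an arm. Hence $|M\triangle M_*|\le d$.

Consider a round that starts with $|M\triangle M_*|\le d$. After recentering, and before sampling, fix a partition of $M_*$ into pieces. Call one of these pieces *accurate* if its $\tilde w$-error is at most $\gamma/4$. Call an arm *bad* if its $\tilde w$-error exceeds $\eta$.

Except with conditional probability $2\delta'$, fewer than $m$ of these pieces are inaccurate and fewer than $z_2$ arms are bad. The total failure probability is at most $(2J+3)\delta'=\delta$. We assume that no failure occurs.

**Progress.** Let $v$ be a nonzero exchange valid at $M_*$, with $|v^+|\le K$ and with $v^-$ inside an accurate piece. Then $w(v)\le-\gamma$, so $\bar w(v)\le2K\gamma$. If $v^+\subseteq X$, we also have
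$$u(v)\le-\gamma+\gamma/4+2K\eta<-\gamma/2 .$$
Thus $M_*$, with any $m$ accurate pieces not contained in $X$, is a candidate. When step 4 ends, fewer than $m$ such pieces remain. Hence $|M_*\setminus X|\le2K(m-1)$.

Let $M$ be the maximizer in step 5, and let $a$ be a summand of $M-M_*$. We have $u'\le w+\eta$ on all arms and $u'\ge w-\eta$ on $X$. If $a^-\subseteq X$, then $u'(a)\le w(a)+K\eta<0$, contrary to (3). So every summand meets $M_*\setminus X$, and $|M\triangle M_*|\le2K^2(m-1)$. This is the new value of $d$. In particular, $M=M_*$ when $d=0$.

**Inspections.** It remains to show that the inspection limit is not exceeded. Call a listed piece *sound* if it has no bad arm outside $X$ at the time it is listed. Call an iteration of step 4 sound if at least half of its pieces are sound.

An unsound iteration adds at most $Km$ arms to $X$, and more than $m/2$ of them are bad. The unsound iterations of one round therefore inspect at most $2Kz_2\le4n/(JK)$ arms.

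Suppose that the round has $R$ sound iterations. Let $S_1,\dots,S_R$ be their members in order of time, and let $\mathcal F_r$ be their sound pieces. Represent each piece by an arm that it newly added to $X$. Label arm $e$ by $\lfloor w(e)/\eta\rfloor$ modulo $100K^2$.

If $R\ge(2/\epsilon)^\kappa$, Lemma 6 applies with $D=2/\epsilon$. Take its sets $U,U'$, where by symmetry $r'<r$.

- At iteration $r$, the exchange $U'-U$ is valid at $S_r$, and $U'\subseteq X$. Also $|u-w|\le\eta$ on $U\cup U'$. By (1), $w(U)-w(U')\ge\gamma/2-2K\eta=0.4\gamma$.
- At iteration $r'$, the exchange $U-U'$ is valid at $S_{r'}$. By (1) and $\|\bar w-w\|_\infty\le\gamma$, we get $w(U)-w(U')\le4K\gamma$.

Since the labels agree, $w(U)-w(U')$ is within $K\eta=\gamma/20$ of a multiple of $100K^2\eta=5K\gamma$. This is a contradiction.

Hence $R<2^\kappa n^{1/(4K)}$. By (4), the sound iterations inspect at most $RKm\le RK^2z_1\le n/(JK)$ arms. All rounds together inspect at most $5n/K$ arms. $\square$

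Lemma 7 proves the upper bound on $T_{\rm rank}$.

**Lemma 8.** *Verify satisfies the sample bound of Lemma 7. With probability at least $1-\delta$, it rejects if $M\ne M_*$, and it accepts if $M=M_*$ and $\Delta\ge\gamma$.*

*Proof.* The samples are counted as above. If $M\ne M_*$, then after recentering we can fix a piece $b$ with $w(b)>0$. If $M=M_*$ and $\Delta\ge\gamma$, every piece has weight at most $-\gamma$. For $n<n_0$, Corollary 1 finishes the proof.

For $n\ge n_0$, use the events of Lemma 2. In the first case, the $u$-error of $b$ never exceeds $\gamma/4+K\eta$, so $b$ remains suspect. In the second case, each suspect piece contains a bad arm outside $X$. There are fewer than $z_2$ bad arms, so some repetition accepts. $\square$

*Proof of Theorem 2.* The failure probabilities sum to less than $\delta$. Assume that no step fails.

Whenever $g_e$ is finite, $|g_e(u)-g_e(w)|\le K\|u-w\|_\infty$. To see this, let $M$ maximize $u$ among the members containing $e$, and let $M'$ maximize $w$ among those omitting $e$. The summand $a$ of $M-M'$ that contains $e$ satisfies $g_e(u)\le u(a)$ and $g_e(w)\ge w(a)$. The reverse bound is symmetric.

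Consequently step 1 fixes arms only in agreement with $M_*$, and it fixes every arm with $\Delta_e>2\sqrt K\gamma$. By Lemmas 7 and 8, Main returns $M_*$, at the latest in the first phase with $\gamma\le\Delta$. So arm $e$ is present at the start of a phase only if
$$\gamma^{-2}\le16\min\{K/\Delta_e^2,\,1/\Delta^2\}.$$
Each phase costs $O(K\gamma^{-2}(\log(n/\delta)+\log\log(4/\Delta)+f(K)))$ times the number of arms present. Summing a geometric series for each arm gives the theorem. $\square$

## 4 Lower Bounds

For $x\in\{0,1\}^n$ and $\mu>0$, put $w_x(e)=\mu(2x_e-1)$. Then $w_x(x)-w_x(y)=\mu|x\triangle y|$ for all $y$.

**Lemma 9.** *Let $\mathcal C\subseteq\mathbb F_2^n$ be a linear code. Suppose that, for each $x\in\mathcal C$, an algorithm returns $x$ under $w_x$ with probability at least $1-\delta$. Let $\bar T$ be its expected sample count, averaged over $x\in\mathcal C$. If $c$ is a random codeword with $\Pr[c_e=1]\le p$ for all $e$, then*
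$$2\mu^2p\,\bar T\ge(1-\delta)\operatorname{Ent}(c)-\log2 .$$
*If $c$ is never zero, $\operatorname{Ent}(c)$ may be replaced by $\operatorname{Ent}(c)+\log(1/\delta)$.*

*Proof.* Assume that $\bar T<\infty$. Let $q_c$ be the average over $x\in\mathcal C$ of $\Pr_{x+c}[\mathsf{Out}=x]$, with addition in $\mathbb F_2^n$. Then $\sum_cq_c\le1$ and $q_0\ge1-\delta$.

Let $T_e$ count the plays of arm $e$, and let $\operatorname{kl}$ be binary relative entropy. For each fixed $c$, the change-of-measure inequality [10, Lemma 1] states that
$$2\mu^2\sum_{e\in c}\mathbb E_x[T_e]\ge\operatorname{kl}\big({\Pr}_x[\mathsf{Out}=x],\,{\Pr}_{x+c}[\mathsf{Out}=x]\big).$$
Average over $x$. By convexity, the average of the right side is at least $\operatorname{kl}(q_0,q_c)\ge(1-\delta)\log(1/q_c)-\log2$.

Now average over $c$. Gibbs' inequality gives $\mathbb E\log(1/q_c)\ge\operatorname{Ent}(c)-\log\sum q_c$, with the sum taken over the support of $c$. This sum is at most 1, and at most $\delta$ if the support omits zero. $\square$

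**Theorem 3.** *In the range of Theorem 1, $T_{\rm rank}=\Omega(Kn\gamma^{-2}(K+\log(n/\delta)))$.*

*Proof.* Let $\mathcal C_0\subseteq\mathbb F_2^K$ be a maximal linear code with minimum distance greater than $K/8$. The balls of radius $K/8$ around its words cover the cube, so $|\mathcal C_0|\ge2^{0.45K}$. Let $\mathcal M=\mathcal C$ be the product of $\lfloor n/K\rfloor$ copies of $\mathcal C_0$, padded with zeros. Linearity gives (E1), and splitting an exchange by blocks gives (E2). With $\mu=8\gamma/K$, every instance $w_x$ with $x\in\mathcal C$ has $\Delta\ge\gamma$.

Let $c$ be uniform among the nonzero codewords supported in a single block. We may take $p=2K/n$, and $\operatorname{Ent}(c)\ge\log(n/4K)+0.3K$. Since $\delta\le1/16$, Lemma 9 gives
$$\bar T\ge\frac{Kn}{512\gamma^2}\Big(\log\frac nK+0.3K+\frac12\log\frac1\delta\Big).$$
The theorem follows because $\log n\le\log(n/K)+K$. $\square$

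Without closure, a code of high rate can be placed inside a class of small width.

**Theorem 4.** *Let $\ell\ge1$ and $n\ge1600\ell$. There is a class of width at most $3\ell$, with a finite set of instances having $\Delta_e=\gamma$ for all $e$, such that any algorithm with error probability at most $1/4$ on each instance takes on average at least*
$$\frac{\ell^2}{16}\,\mathbf H\,\log\frac n{4\ell}$$
*samples, where $\mathbf H=n/\gamma^2$.*

*Proof.* Let $\mathcal C\subseteq\mathbb F_2^n$ be a maximal linear code with minimum distance at least $4\ell$. Delete from the cube a punctured ball around each codeword:
$$\mathcal M=\mathcal C\cup\{x\in\{0,1\}^n:\operatorname{dist}(x,\mathcal C)\ge\ell\}.$$

**Width.** No two deleted points are at distance exactly $2\ell$. If they were, their nearest codewords would be within $4\ell-2$ of each other, hence equal. The two points would then be within $2\ell-2$ of each other.

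Take $M,M'\in\mathcal M$ and $e\in M\setminus M'$. If $|M\triangle M'|\le3\ell$, use $b=M'-M$. Otherwise choose three disjoint $\ell$-subsets of $(M\triangle M')\setminus\{e\}$, and add $e$ to each to get $B_1,B_2,B_3$.

The three points $M\triangle B_i$ are pairwise at distance $2\ell$, so at most one is deleted. The same holds for the points $M'\triangle B_i$. For some $i$ both points are members, and restricting $M'-M$ to $B_i$ gives the required $b$.

**Gaps.** Use the instances $w_x$, $x\in\mathcal C$, with $\mu=\gamma/\ell$. Every other member is at distance at least $\ell$ from $x$, and all points at distance exactly $\ell$ are members. So $\Delta_e=\gamma$ for every $e$.

**Samples.** Put $y=n/(4\ell)\ge400$ and $\rho=4\ell\log(3y)$. By maximality, the balls of radius $4\ell$ around codewords cover the cube. Thus $\mathcal C$ has at most $\exp(\rho)$ cosets.

Let $Y$ have independent Bernoulli$(\rho/n)$ coordinates. Let $Y'$ be a conditionally independent copy of $Y$ given its coset, and put $c=Y+Y'\in\mathcal C$. Then $\Pr[c_e=1]\le2\rho/n$, and
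$$\operatorname{Ent}(c)\ge\operatorname{Ent}(Y'\mid Y)\ge\operatorname{Ent}(Y)-\rho\ge\rho\Big(\log\frac y{\log(3y)}-1\Big)\ge\frac\rho2\log y .$$
The last quantity exceeds $4\log2$. Lemma 9 therefore gives $4\mu^2(\rho/n)\bar T\ge(\rho/4)\log y$, which is the claimed bound. $\square$

For $K\ge3$ and $n\ge1600K$, Theorems 3 and 4 with $\ell=\lfloor K/3\rfloor$ give the lower bound on $T_{\rm width}$. In the remaining cases $K\log(3n/K)=O(K+\log n)$, and Theorem 3 suffices.

Both lower bounds also hold, up to constants, with nonnegative means as in [1]. Replace arm $e$ by two arms with means $\mu+w_x(e)$ and $\mu-w_x(e)$. A member takes the first arm if it contained $e$, and the second otherwise. This doubles $n$, the gaps, and the bound on rank or width. A play of either new arm can be simulated by a play of $e$.

## 5 Benchmark: uniform algorithm

Let $\mathcal M$ have width at most $K$, and let $\Delta\ge\gamma$. Sample as in Corollary 1, and let $M$ maximize the empirical means $u$. If $M\ne M_*$, Definition 2 gives a nonzero $b$ of size at most $K$ such that $M_*+b$ and $M-b$ are members. Then $w(b)\le-\gamma$ and $u(b)\ge0$, which has probability at most $\delta$. This proves the upper bound on $T_{\rm width}$ and completes Theorem 1.

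Uniform sampling is therefore optimal up to constants in the worst case over classes of given width. The next result, a standard use of Fano's inequality (compare [4]), shows that the better rate for rank requires adaptivity.

**Proposition 1.** *Let $k\ge2$, let $q\ge\max(k,17)$ be prime, and put $n=kq$. There is a class of rank at most $2k$ on which any fixed allocation needs at least $k^2n\log(n/k)/(8\gamma^2)$ samples to have error probability at most $1/4$ whenever $\Delta\ge\gamma$.*

*Proof.* Take the arms $[k]\times\mathbb F_q$. The members are the graphs of the polynomials of degree less than $\lceil k/2\rceil$, evaluated at $k$ fixed distinct points. Distinct members share fewer than $k/2$ arms. Hence a nonzero exchange $M_1-M_2$ is valid at no member other than $M_2$, and (E1) holds. Every exchange has size at most $2k$, so (E2) holds too.

Choose $M$ uniformly, and give mean $2\gamma/k$ to its arms and mean 0 to the others. Then $\Delta\ge\gamma$. Each arm belongs to $M$ with probability $1/q$. Comparing with the all-zero instance, $T$ plays fixed in advance carry at most $2\gamma^2T/(k^2q)$ nats of information about $M$. Fano's inequality requires at least $\frac38k\log q-\log2\ge\frac14k\log q$ nats. $\square$
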